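# A Short Global Convergence Proof for SLP and SQP Trust-Region Algorithms under a Singular Value Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Hallabi (1994) states that all accumulation points of his inexact trust-region algorithm for equality constrained minimization are Karush-Kuhn-Tucker points. He assumes continuously differentiable functions, bounded iterates and model matrices, consistent linearized constraints, and vanishing subproblem tolerances. His proof also uses a uniform positive lower bound on the nonzero singular values of the constraint Jacobians and on the algorithm's estimates of them. We show that this bound does not follow from the listed hypotheses, and that the theorem is false without it. With the bound made explicit, we give a short, elementary proof of the full conclusion, for arbitrary norms and without linear independence of the constraint gradients. One inequality bounds the penalty parameter and also yields sufficient decrease.

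**Key Words:** SLP, SQP, Trust-Region, Global Convergence, Equality Constraints, Rank Deficiency.

**AMS subject classifications.** 65K05, 90C30, 90C55

## 1. Introduction

We consider the problem

$$(EQCP)\quad\equiv\quad\begin{cases}\text{minimize}& f(x)\\ \text{subject to}& h(x)=0,\end{cases}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. A point $x$ is a Karush-Kuhn-Tucker (KKT) point if $h(x)=0$ and $\nabla f(x)+\nabla h(x)\lambda=0$ for some $\lambda\in\mathbb R^m$.

Fix arbitrary norms on $\mathbb R^n$ and $\mathbb R^m$, both written $\|\cdot\|$. The Euclidean norm and its induced matrix norm are written $\|\cdot\|_2$. Given an iterate $x_k$ and an $n\times n$ matrix $B_k$, put

$$g_k=\nabla f(x_k),\qquad h_k=h(x_k),\qquad A_k=\nabla h(x_k)^T,\qquad q_k(s)=g_k^Ts+\tfrac12s^TB_ks.$$

The linearized constraints may have no solution in a small trust region. Vardi (1985)[11] therefore introduced a factor $\alpha\in(0,1]$, which gives the subproblem

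$$(RTRQP)\quad\equiv\quad\begin{cases}\text{minimize}& q_k(s)\\ \text{subject to}& \alpha h_k+A_ks=0,\\ & \|s\|\le\delta.\end{cases}$$

Byrd, Schnabel, and Shultz (1987)[2] treated this relaxation by splitting the step into normal and tangential parts. Both papers assume linearly independent constraint gradients. El Hallabi (1994)[4] built the algorithm ANITRA on inexact solutions of (RTRQP). His main result, [4, Theorem 5.3], asserts that every accumulation point is a KKT point under hypotheses H.1–H.5 of Section 5, which do not include linear independence. Burke (1992)[1] and El Hallabi (1999)[5] study other trust-region algorithms without that assumption.

The statement in [4] needs a correction. Let $\sigma_k$ be the smallest positive singular value of $A_k$, with $\sigma_k=+\infty$ if $A_k=0$. ANITRA computes $\alpha$ from a number $\omega_k\in(0,\sigma_k]$, and the analysis in [4] relies on

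$$0<\omega\le\omega_k\le\sigma_k\qquad\text{for all }k,\tag{1.1}$$

for example in [4, (5.11) and (5.43)]. The existence of $\omega$ is claimed in [4, Lemma 5.1]. That lemma is false, and so is the theorem if (1.1) is not counted among its hypotheses (Section 7).

We prove the theorem under a slightly weaker form of (1.1), and so cover every run to which the original argument applies. We also show that the KKT residual tends to zero along the whole sequence. No result of [4] is assumed.

The proof compares each trial step with a feasible point close to a projected gradient step. Its ingredients are classical. Comparison with a gradient step is the Cauchy decrease argument of Powell (1975)[9]; see also Conn, Gould, and Toint (2000)[3]. The comparison point uses the splitting of [2] and a convexity device in the spirit of Robinson (1975)[10]. Restarting each iteration with a radius of at least $\Delta_{min}$ comes from El Hallabi and Tapia (1993)[6], and is also exploited by Gomes, Maciel, and Martínez (1999)[8]. Inequality (4.3) and the counting argument in Corollary 5.1 come from [4] and are proved again here. Fang, Na, Mahoney, and Kolar (2024)[7] use a decrease estimate similar to Corollary 5.2, for full-rank Jacobians, and enforce it through their penalty update.

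Section 2 constructs the comparison point, and Section 3 defines the residual. Section 4 recalls the algorithm. Section 5 proves convergence, and Section 6 contains some remarks. The counterexamples are in Section 7.

## 2. Linearized Constraint Relaxation

We write $A^+$ for the Moore–Penrose inverse of $A$. Recall that $-A^+b$ solves $b+As=0$ whenever this system is consistent, that $I-A^+A$ is the orthogonal projector onto $\ker A$, and that $\|A_k^+\|_2=1/\sigma_k$.

**LEMMA 2.1.** *Let $\delta>0$, and suppose that $\mathcal F=\{s\mid b+As=0,\ \|s\|\le\delta\}$ is not empty. If $Az=0$ and $\|z\|\le\delta$, then some $w\in\mathcal F$ satisfies*

$$\|w-z\|\le2\|A^+b\|.$$

*Proof.* Let $v$ minimize $\|v\|$ subject to $b+Av=0$. Then $\|v\|\le\delta$ and $\|v\|\le\|A^+b\|$. Put

$$w=v+\Big(1-\frac{\|v\|}{\delta}\Big)z.$$

We have $b+Aw=0$, $\|w\|\le\|v\|+(\delta-\|v\|)=\delta$, and $\|w-z\|\le2\|v\|$. □

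## 3. Characterization of Stationary Points

Define

$$\lambda_k=-(A_k^+)^Tg_k,\qquad r_k=g_k+A_k^T\lambda_k,\qquad \chi_k=\|h_k\|+\|r_k\|_2^2.$$

Then $r_k$ is the orthogonal projection of $g_k$ onto $\ker A_k$, so

$$A_kr_k=0,\qquad g_k^Tr_k=\|r_k\|_2^2,\qquad \|r_k\|_2\le\|g_k\|_2.\tag{3.1}$$

The residual $\chi_k$ vanishes exactly when $x_k$ is a KKT point.

**LEMMA 3.1.** *If $\chi_k\to0$ and $\inf_k\sigma_k>0$, then every accumulation point $x_*$ of $\{x_k\}$ is a KKT point.*

*Proof.* Along a subsequence converging to $x_*$, the multipliers are bounded, since $\|\lambda_k\|_2\le\|g_k\|_2/\sigma_k$. Along a further subsequence, $\lambda_k\to\lambda_*$. As $h_k\to0$ and $r_k\to0$, we obtain $h(x_*)=0$ and $\nabla f(x_*)+\nabla h(x_*)\lambda_*=0$. □

## 4. The Inexact Trust-Region Algorithm

Fix constants $c_1,\tau,\gamma\in(0,1)$, $0<c_3<c_4<1<c_5$, and $\rho,\beta,\Delta_{min},\Delta_0>0$, and an integer $k_{max}\ge0$. For a step $s$ and a penalty parameter $\mu$, the actual and predicted changes in the merit function $f+\mu\|h\|$ are

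$$\begin{aligned}Ared&=f(x_k+s)-f(x_k)+\mu\big(\|h(x_k+s)\|-\|h_k\|\big),\\ Pred&=q_k(s)+\mu\big(\|h_k+A_ks\|-\|h_k\|\big).\end{aligned}$$

The algorithm stops if $x_k$ is a KKT point. Otherwise, iteration $k$ selects $B_k$, $\omega_k>0$, and $\beta_k\in[0,\beta]$. It then performs *trials*, each consisting of Steps A–D. The first trial has $\delta=\Delta_k$ and $\eta=\beta_k$.

**STEP A (relaxation).** Put $\alpha=1$ if $h_k=0$, and $\alpha=\min\big(1,\tau\delta\omega_k/\|h_k\|_2\big)$ otherwise. Write $\theta=\alpha\|h_k\|$.

**STEP B (trial step).** Find a feasible point $s$ of (RTRQP) such that

$$q_k(s)\le q_k(w)+\epsilon\qquad\text{for every feasible }w,\tag{4.1}$$

where

$$\epsilon=\begin{cases}\eta\min(\|s\|,\theta)&\text{if }h_k\ne0,\\ \eta\|s\|&\text{if }h_k=0.\end{cases}\tag{4.2}$$

If $h_k=0$, require also that $q_k(s)<0$.

**STEP C (penalty).** Put $\bar\mu=0$ if $h_k=0$, and $\bar\mu=2\max(0,q_k(s)/\theta)$ otherwise. If $k\le k_{max}$, take any $\mu\ge\bar\mu+\rho$. If $k>k_{max}$, take $\mu=\mu_{k-1}$ when $\mu_{k-1}\ge\bar\mu+\rho$, and $\mu=\bar\mu+2\rho$ otherwise.

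**STEP D (test).** If $Ared\le c_1Pred$, accept the trial: record $(s_k,\delta_k,\mu_k)=(s,\delta,\mu)$, put $x_{k+1}=x_k+s_k$, and go to Step E. Otherwise replace $\delta$ by a number in $[c_3\|s\|,c_4\|s\|]$, replace $\eta$ by a number in $[0,\gamma\eta]$, and return to Step A.

**STEP E (next radius).** Choose $\Delta_{k+1}$ with $\Delta_{min}\le\Delta_{k+1}\le\max(\Delta_{min},\delta_k,c_5\|s_k\|)$.

Every run of ANITRA has this form. That algorithm further restricts the trust-region norm and the choices of $\omega_k$ and $\Delta_{k+1}$, but we do not use those restrictions.

For each trial, let $D=-Pred$ be the predicted decrease. Since $h_k+A_ks=(1-\alpha)h_k$, we have $D=\mu\theta-q_k(s)$. Steps B and C give $q_k(s)\le\bar\mu\theta$ and $\mu\ge\bar\mu+\rho$. Hence

$$D\ge\rho\theta\ge0\qquad\text{and}\qquad D\ge-q_k(s).\tag{4.3}$$

## 5. Global Convergence

Let $\{x_k\}$ be an infinite sequence generated by the algorithm. The hypotheses listed in [4, Theorem 5.3] are the following.

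- **H.1)** $f$ and $h$ are continuously differentiable.
- **H.2)** $\{x_k\}$ is bounded.
- **H.3)** $\{B_k\}$ is bounded.
- **H.4)** Each system $h_k+A_ks=0$ is consistent.
- **H.5)** $\beta_k\to0$.

From (1.1) we retain only the following condition, which allows $A_k$ to have any rank.

- **H.6)** There is $\omega>0$ such that $\omega_k\ge\omega$ and $\sigma_k\ge\omega$ for all $k$.

A *constant* will mean a positive number that depends neither on $k$ nor on the trial.

The accepted steps $s_k=x_{k+1}-x_k$ are bounded by H.2, and the radius decreases within an iteration. By Step E and induction, every trial has

$$\delta\le R:=\max\big(\Delta_0,\ \Delta_{min},\ c_5\sup_k\|s_k\|\big).$$

By H.1–H.3, the sequences $g_k$, $h_k$, and $r_k$ are bounded, and the functions $q_k$ have a common Lipschitz constant $L$ on the ball $\|s\|\le R$.

The proof rests on the following inequality.

**PROPOSITION 5.1.** *Assume H.1–H.6. There are constants $t$ and $C$ such that every trial satisfies*

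$$q_k(s)+\tfrac t2\,\delta\|r_k\|_2^2\le C\theta+\epsilon.\tag{5.1}$$

*Proof.* Choose $t>0$ such that $t\|r_k\|\le1$ and $tR\|B_k\|_2\le1$ for all $k$, and put $z=-t\delta r_k$. Then $\|z\|\le\delta$. By (3.1), $A_kz=0$ and

$$q_k(z)\le-t\delta\|r_k\|_2^2+\tfrac12t^2\delta^2\|B_k\|_2\|r_k\|_2^2\le-\tfrac t2\,\delta\|r_k\|_2^2.$$

The feasible set of (RTRQP) contains $s$, so Lemma 2.1 gives a feasible $w$ with $\|w-z\|\le2\alpha\|A_k^+h_k\|$. By (4.1),

$$q_k(s)\le q_k(w)+\epsilon\le q_k(z)+2L\alpha\|A_k^+h_k\|+\epsilon.$$

Since $\|A_k^+\|_2\le1/\omega$, equivalence of norms gives $2L\alpha\|A_k^+h_k\|\le C\theta$ for a constant $C$. □

**COROLLARY 5.1.** *Assume H.1–H.6. The values of $\mu$ over all trials are bounded, and $\mu_k$ equals a fixed number $\mu_*$ for all large $k$.*

*Proof.* If $h_k\ne0$, then $\epsilon\le\beta\theta$, and (5.1) gives $q_k(s)\le(C+\beta)\theta$. Thus $\bar\mu\le2(C+\beta)$ in every trial. Only finitely many trials have $k\le k_{max}$. In any later trial, either $\mu=\mu_{k-1}$ or

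$$\mu_{k-1}+\rho<\mu\le2(C+\beta+\rho).$$

Both assertions follow. □

**COROLLARY 5.2.** *Assume H.1–H.6. There is a constant $K$ such that every trial satisfies*

$$\delta\chi_k\le K(D+\eta\delta).\tag{5.2}$$

*Proof.* When $h_k\ne0$, the ratio $\alpha/\delta$ is at least $\min(1/R,\tau\omega/\|h_k\|_2)$, which is bounded away from zero. Together with (4.3), this gives a constant $C'$ such that

$$\delta\|h_k\|\le C'\theta\le(C'/\rho)D.$$

These inequalities also hold when $h_k=0$. Next, (5.1), (4.3), and $\epsilon\le\eta\delta$ give

$$\tfrac t2\,\delta\|r_k\|_2^2\le(1+C/\rho)D+\eta\delta.$$

Multiply the second estimate by $2/t$ and add it to the first. □

We can now prove the main result.

**THEOREM 5.1.** *Let $\{x_k\}$ be an infinite sequence generated by the algorithm of Section 4, and assume H.1–H.6. Then $\chi_k\to0$, and every accumulation point of $\{x_k\}$ is a KKT point of (EQCP).*

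*Proof.* By Lemma 3.1, it suffices to show that $\chi_k\to0$. Suppose not. By H.5, there are $a>0$ and an infinite set $N$ of positive integers such that $\chi_k\ge2Ka$ and $\beta_k\le a$ for $k\in N$. Since $\eta\le\beta_k$, inequality (5.2) gives

$$D\ge a\delta\ge a\|s\|\qquad\text{in every trial of an iteration }k\in N.\tag{5.3}$$

By the triangle inequality, every trial satisfies

$$Ared-Pred\le\big|f(x_k+s)-f(x_k)-g_k^Ts\big|+\tfrac12\big|s^TB_ks\big|+\mu\big\|h(x_k+s)-h_k-A_ks\big\|.$$

All the segments $[x_k,x_k+s]$ lie in one compact set, on which $\nabla f$ and $\nabla h$ are uniformly continuous. Moreover, $B_k$ and $\mu$ are bounded. The right-hand side is therefore $o(\|s\|)$ uniformly over all trials, so there is a constant $\ell$ such that

$$Ared-Pred\le(1-c_1)a\|s\|\qquad\text{whenever }\|s\|\le\ell.\tag{5.4}$$

Let $k\in N$. By (5.3) and (5.4), a trial with $\|s\|\le\ell$ has $Ared\le-D+(1-c_1)D=c_1Pred$, and is accepted. Any radius that follows a rejection is thus at least $c_3\ell$, while the first radius is at least $\Delta_{min}$. By (5.3), the accepted trial has

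$$D\ge a\delta_k\ge d:=a\min(\Delta_{min},c_3\ell)>0.$$

Put $\Phi=f+\mu_*\|h\|$. For all large $k$, Step D and (4.3) give $\Phi(x_{k+1})\le\Phi(x_k)$. For all large $k\in N$, we have $\Phi(x_{k+1})\le\Phi(x_k)-c_1d$. Hence $\Phi(x_k)\to-\infty$. This is impossible, because $\Phi$ is continuous and $\{x_k\}$ is bounded. □

Provided that $\omega_k$ is not chosen needlessly small, the conclusion can fail under H.1–H.5 only through a loss of rank in the limit.

**COROLLARY 5.3.** *Assume H.1–H.5, and suppose that $\omega_k\ge\kappa\min(1,\sigma_k)$ for a constant $\kappa$. Then every accumulation point is a KKT point, or else some subsequence converges to a point $\bar x$ with $\operatorname{rank}\nabla h(\bar x)<\operatorname{rank}\nabla h(x_k)$ along that subsequence. In particular, the first alternative holds if $\nabla h$ has constant rank near each accumulation point.*

*Proof.* If $\inf_k\sigma_k>0$, then H.6 holds and Theorem 5.1 applies. Otherwise there is a subsequence along which $\sigma_k\to0$, $x_k\to\bar x$, and $A_k$ has a fixed rank $j\ge1$. By continuity, the $j$th largest singular value of $\nabla h(\bar x)$ is zero. □

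## 6. Concluding Remarks

The proof in [4] bounds the penalty parameter, analyzes limits of rejected steps, bounds the accepted radii, and then establishes local uniform decrease through a limiting subproblem. It calls on Dax's theorem of the alternative, the Farkas Lemma, Huard's theorem on point-to-set maps, and a lemma from [6].

Here the approximate optimality of the trial step is used once, in Proposition 5.1. That proposition treats accepted and rejected trials, feasible and infeasible iterates, and all values of $\alpha$ together. No limit of steps or subproblems is taken, and none of those four outside results is needed.

**Existence of the iterates.** Like [4, Theorem 5.3], Theorem 5.1 concerns a sequence that the algorithm has generated. The same estimates show that an iteration can be completed at a non-KKT point $x_k$ under the following conditions:

- the system $h_k+A_ks=0$ is consistent, and $\omega_k\le\sigma_k$;
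- $\tau\|\cdot\|\le\|\cdot\|_2$ on $\mathbb R^n$;
- if $k\le k_{max}$, the freely chosen values of $\mu$ stay bounded during the iteration.

The second condition is automatic for $\ell_p$-norms with $p\ge2$. For $p=1$, it is met by absorbing the factor $\nu_q$ of [4, (6.1)] into $\tau$.

Indeed, $-\alpha A_k^+h_k$ is then feasible for (RTRQP). An exact minimizer satisfies Step B, since when $h_k=0$ we have $r_k\ne0$, and $q_k$ is negative at small positive multiples of $-r_k$. If every trial were rejected, $\delta$ and $\eta$ would tend to zero. The proofs of (5.1), (5.2), and (5.4) apply to this single iteration, with constants depending on $k$. Taking $a=\chi_k/(2K)$, we would eventually have both $D\ge a\|s\|$ and $\|s\|\le\ell$, which forces acceptance.

## 7. Appendix

We show that neither half of H.6 can be omitted. Both examples have $n=2$, $m=1$, and $x=(\xi,\zeta)$. They use any $\ell_p$ trust region, exact subproblem solutions, and $\beta_k=0$ for $k\ge1$. Each is a run of ANITRA as defined in [4], and each satisfies H.1–H.5.

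**EXAMPLE 7.1 (the bound on $\sigma_k$).** Let

$$f(x)=\xi^2+\zeta,\qquad h(x)=\xi\zeta,\qquad B_k=4I,$$

and start at $x_0=(\xi_0,0)$ with $0<\xi_0\le\min(\Delta_0,\Delta_{min})$.

Suppose that $x_k=(\xi_k,0)$ with $0<\xi_k\le\xi_0$. Then $h_k=0$, $g_k=(2\xi_k,1)^T$, and $A_k=(0,\xi_k)$. The linearized constraint is consistent, and $x_k$ is not a KKT point. The first subproblem minimizes $2\xi_ku+2u^2$ over the steps $s=(u,0)$ with $|u|\le\Delta_k$. Its solution is $u=-\xi_k/2$, and for every $\mu$,

$$Ared=-\tfrac34\xi_k^2,\qquad Pred=-\tfrac12\xi_k^2.$$

The step is accepted. Hence $x_k=(2^{-k}\xi_0,0)\to0$. But $\nabla f(0)=(0,1)^T$ and $\nabla h(0)=0$, so the limit is not a KKT point.

This run never uses $\omega_k$, so no rule for choosing $\omega_k$ makes the theorem true under H.1–H.5 alone. Also $\sigma_k=2^{-k}\xi_0\to0$, so (1.1) cannot hold. The argument offered for [4, Lemma 5.1] bounds the last pivot retained by a truncated QR-decomposition. It gives no control over small positive singular values that the truncation discards.

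**EXAMPLE 7.2 (the bound on $\omega_k$).** Let $f=0$, $h(x)=\xi$, $B_k=0$, and $x_0=(1,0)$, so that $\sigma_k=1$. Choose $\omega_k\in(0,1]$ with $\tau\Delta_k\omega_k\le2^{-k-2}$. The step $s=(-\alpha\xi_k,0)$ solves the first subproblem, and it is accepted because $Ared=Pred<0$. By induction,

$$0<\xi_k-\xi_{k+1}\le2^{-k-2}\qquad\text{and}\qquad\xi_k\ge\tfrac12$$

for all $k$. The iterates therefore converge to an infeasible point.

## References

[1] J. V. BURKE, *A robust trust region method for constrained nonlinear programming problems*, SIAM J. Optim., 2 (1992), pp. 325–347.

[2] R. H. BYRD, R. B. SCHNABEL, and G. A. SHULTZ, *A trust region algorithm for nonlinearly constrained optimization*, SIAM J. Numer. Anal., 24 (1987), pp. 1152–1170.

[3] A. R. CONN, N. I. M. GOULD, and Ph. L. TOINT, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[4] M. EL HALLABI, *A global convergence theory for SLP and SQP trust-region algorithms*, Tech. Rep. CRPC-TR94371, Center for Research on Parallel Computation, Rice University, 1994.

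[5] M. EL HALLABI, *A hybrid algorithm for nonlinear equality constrained optimization problems: global and local convergence theory*, Tech. Rep. TR4-99, Institut National des Postes et Télécommunications, 1999.

[6] M. EL HALLABI and R. A. TAPIA, *A global convergence theory for arbitrary norm trust-region methods for nonlinear equations*, Tech. Rep. TR93-41, Department of Computational and Applied Mathematics, Rice University, 1993.

[7] Y. FANG, S. NA, M. W. MAHONEY, and M. KOLAR, *Fully stochastic trust-region sequential quadratic programming for equality-constrained optimization problems*, SIAM J. Optim., 34 (2024); arXiv:2211.15943.

[8] F. A. M. GOMES, M. C. MACIEL, and J. M. MARTÍNEZ, *Nonlinear programming algorithms using trust regions and augmented Lagrangians with nonmonotone penalty parameters*, Math. Programming, 84 (1999), pp. 161–200.

[9] M. J. D. POWELL, *Convergence properties of a class of minimization algorithms*, in Nonlinear Programming 2, O. L. Mangasarian, R. R. Meyer, and S. M. Robinson, eds., Academic Press, New York, 1975, pp. 1–27.

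[10] S. M. ROBINSON, *An application of error bounds for convex programming in a linear space*, SIAM J. Control, 13 (1975), pp. 271–273.

[11] A. VARDI, *A trust region algorithm for equality constrained minimization: convergence properties and implementation*, SIAM J. Numer. Anal., 22 (1985), pp. 575–591.
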